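# Polynomial-Time Energy Margins for Meshed DC Networks with Constant-Power Loads

Claude

*Autonomous unpublished manuscript*

**Abstract.** The operating point of a direct current (DC) network with constant-power loads is only a local minimum of its energy function. The barrier separating it from voltage collapse, called the energy margin, is set by the closest unstable power flow (PF) solution, one of up to exponentially many. This work shows that the margin can be computed to additive accuracy $\epsilon$ in time polynomial in the input length and $\log(1/\epsilon)$, for every topology and every solvable loading. It assumes that no bus has net constant-power generation, and that the constant-current load at each bus is at most a fixed multiple of its constant-power load. The proof shows that, once at most one bus voltage is fixed, the closest unstable solution is governed by a number of parameters that does not depend on the network. The degree of the polynomial is very large. For practical use, one eigenvalue computation gives a lower bound on the margin that is tight within a universal factor of 280. This bound needs no restriction on constant-current loads.

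## I. Introduction

A PF study tells the operator of a DC grid where the voltages settle. It does not tell how large a disturbance they can survive. A tightly regulated converter draws more current when its voltage drops, so a deep enough sag ends in collapse even if the operating point is stable.

Taheri and Kekatos [1] compare three PF solvers for meshed DC networks with constant-impedance, constant-current, and constant-power (ZIP) loads. One of them descends an energy function, and they give conditions under which PF solutions are its local minima. That function is unbounded below once a constant-power load is present. This raises the question studied here: how deep is the well in which their solver stops?

The bottom of the well is understood. A solvable network has a high-voltage solution [2], and feasibility has been characterized for constant-power devices [3]. Much less is known about the rim. Its height was proposed as a voltage security index by DeMarco and Overbye [4], and it is the threshold in the closest unstable equilibrium method [5]. Evaluating it means finding the least energy among all other PF solutions. There can be $2^N-1$ of them, as when $N$ light loads are fed by separate lines.

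Existing methods search from selected buses or trace solution curves [6]–[8]. They do not guarantee that the lowest solution is found, and curve tracing can miss solutions of AC networks [9]. Enumerating all solutions takes exponential time. We know of no earlier polynomial-time algorithm for the margin of meshed networks, even within a constant factor.

For networks without net constant-power generation, this work makes three contributions.

*c1)* Section III gives an explicit spectral lower bound on the margin, which never underestimates it by more than a factor of 280.

*c2)* Section IV treats the very low voltages typical of unstable solutions. Suppose constant-current loads are bounded relative to constant-power ones. After at most one bus voltage is fixed, the closest unstable solution is within a constant ratio of the resulting high-voltage solution.

*c3)* Under the same bound, Section V establishes the main result: the margin is computable in deterministic polynomial time.

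The last result settles a complexity question and is not offered as a practical solver. Several tools come from the analysis of elliptic equations and are credited where they are used. All proofs are in the appendices.

Products, quotients, and scalar functions of vectors act entrywise, as do vector inequalities. We write $\operatorname{dg}(x)$ for the diagonal matrix built from $x$, $[x]_+=\max(x,0)$, and $\|h\|_H^2=h^*Hh$. A *Stieltjes* matrix is symmetric positive definite with nonpositive off-diagonal entries. Its inverse is entrywise nonnegative.

## II. DC Power System Modeling and the Energy Margin

We adopt the model of [1]. The voltages $u>0$ at the $N$ buses without voltage control satisfy

$$F(u):=Gu-k+p/u=0. \tag{1}$$

The Stieltjes matrix $G$ collects line and load conductances, and $p$ collects constant-power demands. Moreover, $k_n=\sum_{m\in\mathcal V}g_{nm}v_m-i_n^o$, where $\mathcal V$ is the set of constant-voltage buses and $i_n^o$ is the constant-current load. The decoupled reactive PF equations have the same form [10].

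We assume $p>0$ throughout. Buses with neither constant-power nor constant-current load are first removed by Kron reduction, which keeps $G$ Stieltjes and can only increase $k$. For algorithmic statements the data are rational, of total bit length $L$.

Each $F_n$ is convex, and it is nonincreasing in $u_m$ for $m\ne n$. The map $F$ is the gradient of

$$E(u):=\tfrac12u^\top Gu-k^\top u+\sum_np_n\log u_n, \tag{2}$$

which is the energy function of [1] up to scaling and a change of variables. The next lemma collects basic facts. Its existence claim is known [2].

**Lemma 1.** *Suppose $F(u)\le0$ for some $u>0$. There is $M=2^{\operatorname{poly}(L)}$, depending on $k$ only through a bound on its entries, such that:*

*a) Every $u>0$ with $F(u)\le\mathbf 1$ lies in $[1/M,M]^N$.*

*b) A solution $v^{\rm hv}$ dominates every $u>0$ with $F(u)\le0$, and $\nabla^2E(v^{\rm hv})\succeq0$.*

*c) If $F(u)\le\zeta\mathbf 1$ with $0\le\zeta\le1$, then $u\le v^{\rm hv}+M\sqrt\zeta\,\mathbf 1$.*

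*d) The vector $v^{\rm hv}$ can be computed to $b$ bits in time $\operatorname{poly}(L,b)$.*

**Definition 1.** A *collapse path* is a continuous path of positive voltage vectors that ends on the boundary of the positive orthant. The *critical level* and the *energy margin* are

$$E^\star:=\inf_{\text{collapse paths from }v^{\rm hv}}\ \max_{u\text{ on the path}}E(u),\qquad \Delta:=E^\star-E(v^{\rm hv}). \tag{3}$$

With capacitors at the buses, the dynamics $C\dot u=-F(u)$ dissipate $E$. A disturbance that keeps $E$ below $E^\star$ therefore cannot lead to collapse.

Let $w=v^{\rm hv}$ and measure relative voltage drops by $x=1-u/w$. Then

$$\Phi(x):=E(u)-E(w)=\tfrac12x^\top Hx-\sum_np_n\psi(x_n), \tag{4}$$

where $H:=\operatorname{dg}(w)G\operatorname{dg}(w)-\operatorname{dg}(p)$ and $\psi(x):=-\log(1-x)-x-x^2/2$. Note that $\psi'(x)=x^2/(1-x)$.

**Lemma 2.** *a) Every solution $v\ne w$ has $E(v)\ge E^\star$, and $x=1-v/w$ satisfies*

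$$\|x\|_H^2=\sum_n\frac{p_nx_n^3}{1-x_n}\le6\,\big(E(v)-E(w)\big). \tag{5}$$

*b) For all $h\in\mathbb C^N$,*

$$\sqrt{2\Delta}\,\|h\|_\infty\le\|h\|_H,\qquad \sqrt{6\Delta}\sum_np_n|h_n|^3\le\|h\|_H^3. \tag{6}$$

*c) The margin is positive if and only if $H\succ0$. In that case some solution has energy $E^\star$.*

A solution as in part c) is called *critical*. It is the closest unstable solution of [4], [5].

The main result uses one more assumption. For a constant $\Lambda\ge0$,

$$-k_nv_n^{\rm hv}\le\Lambda p_n\quad\text{for all }n. \tag{7}$$

Without constant-current loads, (7) holds with $\Lambda=0$. It also holds if $i_n^oV_{\max}\le\Lambda p_n$, where $V_{\max}$ is the largest source voltage. The ZIP split used for the transmission systems in [1] gives $\Lambda=3/4$.

**Theorem 1.** *Fix $\Lambda\ge0$. There is a deterministic algorithm which, given a solvable instance of (1) with $p>0$ satisfying (7), and given $\epsilon\in(0,1)$, returns a rational $\hat v>0$ with*

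$$\|F(\hat v)\|_2\le\epsilon,\qquad |E(\hat v)-E^\star|\le\epsilon.$$

*Its running time is polynomial in $L+\log(1/\epsilon)$, with a degree depending only on $\Lambda$.*

With Lemma 1d), this gives $\Delta$ to any prescribed number of bits. Nothing is assumed about topology, conditioning, or distance to the loadability limit. The vector $\hat v$ solves (1) exactly after a change of at most $\epsilon$ in the bus currents. We make no claim about its distance to an exact critical solution.

## III. Spectral Estimate of the Margin

The second inequality in (6) is a Sobolev inequality on the network. Such inequalities control how strongly slow modes can concentrate at a bus.

For a Stieltjes matrix $H$, put $\varphi:=H^{-1}\mathbf 1>0$ and $D:=\operatorname{dg}(p\varphi)$. Let $Hh^j=\lambda_jDh^j$, with $H$-orthonormal vectors $h^j$ and $0<\lambda_1\le\dots\le\lambda_N$. Define

$$\kappa:=\max_n\max_{\lambda>0}\ \frac1{\lambda^2\varphi_n^2}\sum_{j:\lambda_j\le\lambda}(h_n^j)^2. \tag{8}$$

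The inner maximum is attained at an eigenvalue.

**Lemma 3.** *Let $S$ be the least constant with $\sum_np_n|h_n|^3\le S\|h\|_H^3$ for all $h$. Then $S^2/9\le\kappa\le25S^2$.*

This is a form of the known equivalence between Sobolev inequalities and heat kernel bounds [11], [12]. The weight $\varphi$ compensates for the lack of diagonal dominance in $H$, as in [13]. The lower bound uses the spectral splitting of [14], [15].

**Theorem 2.** *Let (1) be solvable with $p>0$ and $H\succ0$, for arbitrary $k$. With $\beta:=\max_n(H^{-1})_{nn}$,*

$$\underline\Delta\le\Delta\le280\,\underline\Delta,\qquad \underline\Delta:=\frac1{6\,(\sqrt\beta+3\sqrt\kappa)^2}. \tag{9}$$

The term $\beta$ accounts for pulling one bus down to zero. The term $\kappa$ accounts for a shallow sag of a whole area that then sustains itself.

## IV. Pinning One Bus

At a critical solution, some voltages may be an arbitrarily small fraction of their operating values. The singularity of $p/u$ then prevents any uniform local analysis. One additional parameter removes this difficulty.

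To *pin* bus $m$ at voltage $s\ge0$ is to turn it into a constant-voltage bus. Row and column $m$ of $G$ are deleted, and $-G_{nm}s$ is added to each $k_n$. The pinned network again has the form (1). For $s>0$, its energy is $E$ restricted to $u_m=s$, up to a constant.

**Theorem 3.** *Assume $p>0$, (7), and $\Delta>0$, and let $v$ be critical. After pinning either no bus or one bus $m$ at voltage $v_m$, the resulting high-voltage solution $w$ satisfies*

$$v\le w\le C_\Lambda v,\qquad C_\Lambda:=2e^{2500(2+\Lambda)^2}. \tag{10}$$

*Moreover, either $v=w$, or $v$ is critical for the resulting network.*

The bus to pin is the one with the largest relative drop. Fixing one voltage and letting the others settle is the classical construction behind Q–V curves [6]. Theorem 3 bounds how far the critical solution can lie from such a curve.

## V. Polynomial-Time Solver

The central step is that the nonlinearity at a critical solution is weak outside a subspace of bounded dimension. This subspace can be chosen from a short list, prepared without knowing the solution.

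With $H$ and $D$ as in Section III, let $R_t:=(I+tD^{-1}H)^{-2}$. A *sensor* is a linear functional $h\mapsto(R_th)_n$, where $t$ is an integer power of two. It reads the voltage drop at bus $n$ after smoothing at scale $t$.

**Lemma 4.** *Let $H$ be Stieltjes, $\Delta>0$, and $\rho\in(0,1)$. Suppose $\sum_np_n|h_n|^3\le\|h\|_H^3/\sqrt\Delta$ for all $h$. Let $x\in[0,1]^N$ satisfy $\sum_np_nx_n^3\le7\Delta$. Then there are $O(\rho^{-6})$ sensors, with scales in $[\rho\min_n\varphi_n/38,\ 1/\lambda_1]$, such that*

$$\sum_np_nx_n|h_n|^2\le\rho\|h\|_H^2 \tag{11}$$

*whenever all of them vanish on $h$. The implied constant is absolute.*

The margin appears in both hypotheses and cancels in the conclusion. This is why the lowest unstable solution is tractable. That (11) holds on some subspace of bounded codimension is a bound of Cwikel–Lieb–Rozenblum type [13], [16]. The algorithm needs the stronger fact that the subspace is cut out by sensors.

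The dependence on the pinned voltage is controlled by the Z-bus iteration of [1].

**Lemma 5.** *Suppose the network pinned at bus $m$ is solvable at voltage $\underline s$. Then it is solvable for $s\ge\underline s$. Let $w(s)$ be its high-voltage solution and $H(s)$ its matrix in (4). For $s_0>\underline s$ and $\rho\in(0,1)$, the map $w$ extends holomorphically to $|s-s_0|\le\frac\rho4(s_0-\underline s)$. On this disc, $\gamma:=w(s_0)/w(s)$ satisfies*

$$|\gamma-1|\le\rho/2,\qquad \operatorname{dg}\big(p|\gamma^2-1|\big)\preceq\tfrac\rho4H(s_0). \tag{12}$$

Given a precision $b$, call a number *moderate* if it lies between $2^{-\operatorname{poly}(L,b)}$ and $2^{\operatorname{poly}(L,b)}$. A *chart* of dimension $d$ is a holomorphic map $u$ from the open unit polydisc of $\mathbb C^d$ to $\mathbb C^N$ with three properties:

- It is real at real points.
- All $|u_n|$ and $\operatorname{Re}u_n$ are moderate.
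- It can be evaluated at rational points in time polynomial in $L$, $b$, the length of the argument, and the number of bits requested.

The *core* of the chart is the image of $[-\frac1{10},\frac1{10}]^d$.

**Lemma 6.** *Assume that $G$ is irreducible and that the hypotheses of Theorem 3 hold. In time $\operatorname{poly}(L,b)$ one can list programs, at least one of which evaluates a chart whose core comes within $2^{-b}$ of $v$ in the maximum norm. The dimension of all listed programs is bounded in terms of $\Lambda$ alone.*

The solver runs through this list. On each entry it approximates the energy and the residual by polynomials in a bounded number of variables. It then finds the lowest approximate solution away from $v^{\rm hv}$. Every candidate is checked against (1), so invalid entries do no harm.

## VI. Conclusions

For meshed DC networks without constant-power generation, the energy margin is determined within a universal factor by a spectral formula. Under condition (7), it can be computed to any accuracy in polynomial time, although the number of PF solutions may be exponential. The height of the lowest barrier bounds the nonlinearity of the whole network, and this limits the dimension of the search for that barrier. Reducing the exponent, removing (7), and admitting constant-power generators remain open.

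## Appendix A

*Proof of Lemma 1.* If $F(u)\le\mathbf 1$, then $u\le G^{-1}(k+\mathbf 1)$. The inequality $p/u\le k+\mathbf 1-Gu$ then bounds $u$ from below. This proves a).

The set $\{F\le0\}$ is therefore compact. It is closed under entrywise maxima, so it has a greatest element $w$. If $F_n(w)<0$, then $w_n$ could be raised, so $w$ is a solution. If $\nabla^2E(w)$ had a negative eigenvalue, the least one would have a nonnegative eigenvector $h$ by Perron–Frobenius. Then $F(w+th)\le0$ for small $t>0$, a contradiction. This proves b).

For c), put $h=[u-w]_+$. Then $F(w+h)\le\zeta\mathbf 1$, and

$$\zeta\|h\|_1\ge h^\top F(w+h)=h^\top\nabla^2E(w)h+\sum_n\frac{p_nh_n^3}{w_n^2(w_n+h_n)}.$$

The claim follows from a) and b) after enlarging $M$.

For d), maximize $\sum_nu_n$ over the convex set $\{F\le\zeta\mathbf 1\}$ by the ellipsoid method [17]. This set is bounded and contains a ball of radius $\zeta2^{-\operatorname{poly}(L)}$ about $w$. By c), a point within $\zeta$ of optimal is within $2^{\operatorname{poly}(L)}\sqrt\zeta$ of $w$. ∎

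*Proof of Lemma 2.* a) Here $x\ge0$ and $Hx=p\psi'(x)$, which gives the equality in (5). The inequality follows from $\psi(x)\le x\psi'(x)/3$. Furthermore,

$$\frac d{dt}\Phi(tx)=t\sum_np_nx_n^3\Big(\frac1{1-x_n}-\frac t{1-tx_n}\Big).$$

So the ray through $x$ is a collapse path whose energy peaks at $t=1$.

b) Since $\||h|\|_H\le\|h\|_H$, we may take $h\ge0$ and $h\neq0$. The ray $th$ with $0\le t<1/\|h\|_\infty$ is a collapse path, and on it

$$\Phi(th)\le\tfrac12t^2\|h\|_H^2-\tfrac13t^3\sum_np_nh_n^3.$$

Dropping the cubic term gives the first inequality. Maximizing over all $t\ge0$ gives the second.

c) If $\Delta>0$, then $H\succ0$ by (6). If $H\succ0$, then $w$ is a strict local minimum, so $\Delta>0$.

For existence, compose $E$ with a smooth nondecreasing function that is constant below $E(w)-2$ and is the identity above $E(w)-1$. Since $E\to-\infty$ at the boundary of the orthant, the result extends by a constant to a smooth function on $\mathbb R^N$. Its minimax value over paths from $w$ to the origin is $E^\star$, which exceeds its values at both ends. The mountain pass principle [18] gives a sequence along which $E\to E^\star$ and $F\to0$. By Lemma 1a), a subsequence converges to a solution. ∎

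## Appendix B

*Proof of Lemma 3.* We follow Nash's argument [11]. Fix $n$ and let

$$f(t)=e^{-tD^{-1}H}e_n/(p_n\varphi_n^2)\ge0,$$

where $e_n$ is the $n$-th unit vector. The mass $\varphi^\top Df$ starts at 1 and has derivative $-\mathbf 1^\top f\le0$. For $U:=f^\top Df$, Cauchy–Schwarz gives

$$U^2\le(\varphi^\top Df)\sum_ip_if_i^3\le S\|f\|_H^3.$$

Hence $U'=-2\|f\|_H^2\le-2S^{-2/3}U^{4/3}$, and so $U(t)\le27S^2/(8t^3)$.

On the other hand, $U(t)=\varphi_n^{-2}\sum_j\lambda_je^{-2\lambda_jt}(h_n^j)^2$. Integrating from $1/\lambda$ to infinity yields

$$\varphi_n^{-2}\sum_je^{-2\lambda_j/\lambda}(h_n^j)^2\le\tfrac{27}8S^2\lambda^2.$$

Thus $\kappa\le\frac{27}8e^2S^2\le25S^2$.

Conversely, let $\|h\|_H=1$ and split $h=h^{\le\lambda}+h^{>\lambda}$ according to the eigenvalues. By (8), $|h_n^{\le\lambda}|\le\sqrt\kappa\,\varphi_n\lambda$. Therefore

$$1=\int_0^\infty\|h^{>\lambda}\|_D^2\,d\lambda\ge\sum_np_n\varphi_n\int_0^\infty\big[|h_n|-\sqrt\kappa\,\varphi_n\lambda\big]_+^2d\lambda=\frac{\sum_np_n|h_n|^3}{3\sqrt\kappa}.\qquad∎$$

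*Proof of Theorem 2.* Put $R=1/(\sqrt\beta+3\sqrt\kappa)$. If $\|x\|_H\le R$, then $\|x\|_\infty\le R\sqrt\beta=1-3R\sqrt\kappa<1$. So every collapse path crosses the sphere $\|x\|_H=R$. On that sphere, Lemma 3 and the bound $\psi(x)\le|x|^3/(3(1-|x|))$ give

$$\Phi(x)\ge\frac{R^2}2-\frac{3\sqrt\kappa R^3}{9R\sqrt\kappa}=\frac{R^2}6=\underline\Delta.$$

For the upper bound, (6) and Lemma 3 give $\beta\le1/(2\Delta)$ and $\kappa\le25/(6\Delta)$. Hence $\Delta/\underline\Delta\le(\sqrt3+15)^2<280$. ∎

## Appendix C

*Proof of Theorem 3.* Write $\|h\|_v^2:=\sum_np_nh_n^2/v_n^2$ and $\omega(y):=y-\log(1+y)\ge0$. Since $F(v)=0$,

$$E(v+h)-E^\star=\tfrac12\|h\|_G^2-\sum_np_n\,\omega(h_n/v_n). \tag{13}$$

*Step 1: no collapse path that starts at a point $u\ge v$ stays strictly below $E^\star$.*

Suppose one does. Consider the path component of $u$ in $\{u'\ge v:E(u')<E^\star\}$. Since $E$ is coercive on $\{u'\ge v\}$, it attains its minimum over this component, at a point $u'$. This point is a local minimizer of $E$ on $\{u'\ge v\}$. Hence $F_n(u')\ge0$, with equality if $u_n'>v_n$. If $u_n'=v_n$, then $F_n(u')\le F_n(v)=0$ as well.

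So $u'$ is a solution below $E^\star$, and $u'=v^{\rm hv}$ by Lemma 2a). Joining $v^{\rm hv}$ to $u$ and then following the given path contradicts (3).

*Step 2: pinning preserves criticality.*

Pin any bus $m$ at $v_m$ and let $w\ge v$ be the resulting high-voltage solution. Since $F_m(w)\le F_m(v)=0$, Lemma 1b) gives $w\le v^{\rm hv}$. Pinning can only increase $k$, so (7) persists.

Suppose $w\ne v$. By Lemma 2a), $E(w)<E(v)$ and the critical level of the pinned network is at most $E(v)=E^\star$. By Step 1 it is at least $E^\star$. Hence $v$ is critical for the pinned network.

*Step 3: a dichotomy.*

Consider the original network, or a pinned one with $w\ne v$. Let $G,k$ be its data and $\Delta'$ its margin. Put $z=w/v$ and $a=[w-2v]_+$. We claim that

$$\|a\|_v\le10\|a\|_G\quad\Longrightarrow\quad w\le C_\Lambda v. \tag{14}$$

Let $\sum'$ denote a sum over the buses with $z_n>2$. There $x_n^3/(1-x_n)\ge z_n/8$, so (5) gives $\sum'p_nz_n\le48\Delta'$. By (7),

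$$G(w-2v)=-k-p/w+2p/v\le(2+\Lambda)p/v.$$

The off-diagonal entries of $G$ are nonpositive, and therefore

$$\|a\|_G^2\le a^\top G(w-2v)\le48(2+\Lambda)\Delta'.$$

Under the hypothesis of (14), the inequality $z^2\le(z-2)^2+4z$ now gives

$$\textstyle\sum'p_nz_n^2\le\|a\|_v^2+192\Delta'\le5000(2+\Lambda)\Delta'. \tag{15}$$

Let $l=[\log(z/2)]_+$. The function $(w,v)\mapsto w[\log(w/2v)]_+$ is convex and homogeneous of degree one. At a bus $n$ with $z_n>2$, its tangent plane gives $w_il_i\ge(1+l_n)w_i-z_nv_i$ for all $i$, with equality for $i=n$. Consequently,

$$\begin{aligned}(G(wl))_n&\le(1+l_n)(Gw)_n-z_n(Gv)_n\\&\le-k_n(z_n-1-l_n)+\frac{p_nz_n^2}{w_n}\le(1+\Lambda)\frac{p_nz_n^2}{w_n}.\end{aligned}$$

Combining this with (6),

$$2\Delta'\|l\|_\infty^2\le\|l\|_H^2\le\|wl\|_G^2\le(1+\Lambda)\|l\|_\infty\textstyle\sum'p_nz_n^2.$$

By (15), $\|l\|_\infty\le2500(2+\Lambda)^2$, which proves (14).

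*Step 4: the bound (10) cannot fail twice.*

Let $m$ maximize $v_m^{\rm hv}/v_m$. Suppose (10) fails both for the original network and for the one pinned at $m$. By (14), their vectors $a$ both satisfy $\|a\|_v>10\|a\|_G$. Extend the second by zero at $m$. Rescale the two to vectors $A,B\ge0$ with

$$A\le v,\quad A_m=v_m,\quad B_m=0,\quad \|A\|_v=\|B\|_v=:\nu,\quad \|A\|_G,\|B\|_G<\nu/10.$$

First suppose $\|B-A\|_v>\nu/5$. Every $h$ on the segment from $B$ to $-A$ then has

$$\|h\|_v\ge\tfrac12\|B-A\|_v>\nu/10>\|h\|_G.$$

By (13), the segment from $v+\delta B$ to $v-\delta A$ lies below $E^\star$ for small $\delta>0$. So does its continuation $v-tA$ for $\delta\le t<1$, because $\omega(-y)\ge y^2/2$ for $0\le y<1$. This is a collapse path, contrary to Step 1.

Now suppose $\|B-A\|_v\le\nu/5$. Take $h=2B-tA$ for $0\le t<1$. Then $v+h$ is a collapse path starting above $v$, and $\frac12\|h\|_G^2\le0.045\nu^2$.

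Let $\pi$ be the projection of $\mathbb R$ onto $[0,1]$. It is monotone and 1-Lipschitz, and $\omega\ge\pi^2/4$. Since $h\ge A+2(B-A)$ and $\pi(A/v)=A/v$,

$$\sum_np_n\,\omega(h_n/v_n)\ge\tfrac14\big(\nu-2\|B-A\|_v\big)^2\ge0.09\nu^2.$$

By (13), this path also stays below $E^\star$, again contrary to Step 1. ∎

## Appendix D

*Proof of Lemma 4.* It suffices to treat real $h$. Put $\alpha=\rho/19$. The buses with $x_n\le\alpha\lambda_1\varphi_n$ contribute at most $\alpha\lambda_1\|h\|_D^2\le\alpha\|h\|_H^2$ to (11).

For every other bus, choose a power of two $t_n$ with $\alpha/2<t_nx_n/\varphi_n\le\alpha$. These scales lie in the stated range. Sums over $n$ below refer to these buses.

We first bound the smoothing error. Summing over all powers of two,

$$\sum_tt^{-1}\big(1-(1+t\lambda)^{-2}\big)^2\le\sum_tt^{-1}\min(1,2t\lambda)^2\le8\lambda.$$

Expanding in the eigenvectors gives

$$\sum_np_nx_n(h-R_{t_n}h)_n^2\le\alpha\sum_tt^{-1}\|h-R_th\|_D^2\le8\alpha\|h\|_H^2. \tag{16}$$

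Next, by (8) and integration by parts, the squared norm of the sensor $(n,t)$ with respect to $\|\cdot\|_H$ is

$$\sum_j\frac{(h_n^j)^2}{(1+t\lambda_j)^4}\le\kappa\varphi_n^2\int_0^\infty\frac{4t\lambda^2\,d\lambda}{(1+t\lambda)^5}=\frac{\kappa\varphi_n^2}{3t^2}.$$

Define vectors $q_n$ by $\langle q_n,h\rangle_H=\sqrt{p_nx_n}\,(R_{t_n}h)_n$, and let $T=\sum_nq_n\langle q_n,\cdot\rangle_H$. Lemma 3 gives $\kappa\le25/\Delta$, so

$$\operatorname{tr}T\le\frac{4\kappa}{3\alpha^2}\sum_np_nx_n^3\le\frac{240}{\alpha^2}.$$

We now select sensors greedily, as in adaptive column sampling [19]. Projecting all the vectors orthogonally to a nonzero $q_n$ lowers the trace by $\langle q_n,Tq_n\rangle_H/\|q_n\|_H^2$. With weights proportional to $\|q_n\|_H^2$, the average decrease is $\operatorname{tr}T^2/\operatorname{tr}T$. So while $\|T\|>\alpha$, some choice lowers the trace by at least $\alpha^4/240$.

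Repeat this with the projected vectors. After at most $240^2\alpha^{-6}$ choices, every $h$ annihilated by the chosen sensors satisfies $\sum_np_nx_n(R_{t_n}h)_n^2\le\alpha\|h\|_H^2$. With (16), the left side of (11) is at most $(\alpha+16\alpha+2\alpha)\|h\|_H^2=\rho\|h\|_H^2$. ∎

*Proof of Lemma 5.* Write $G,k(s)$ for the pinned data. Since $k(s)$ is nondecreasing, Lemma 1b) gives solvability and monotonicity of $w(s)$ for $s\ge\underline s$. For such $s$, the iterates

$$u^0=G^{-1}k(s),\qquad u^{j+1}=G^{-1}\big(k(s)-p/u^j\big)$$

decrease and stay above $w(s)$. Hence they converge to it.

Put $\delta=s_0-s$ and $\delta_0=s_0-\underline s$. By induction, $u^j(s_0)-u^j(s)$ is a power series in $\delta$ with nonnegative coefficients that converges at $\delta_0$. The inductive step expands $1/u^j$ as a geometric series, which converges because $u^j(\underline s)>0$. These series are bounded by $u^0(s_0)$ on $|\delta|\le\delta_0$. By Vitali's theorem, $w$ is holomorphic for $|\delta|<\delta_0$.

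Both $w(s_0)-w(s)$ and $w(s)^{-2}-w(s_0)^{-2}$ have nonnegative coefficients and no constant term. For $|\delta|\le\rho\delta_0/4$ it follows that

$$|w(s)-w(s_0)|\le\tfrac\rho4w(s_0),\qquad |w(s)^{-2}-w(s_0)^{-2}|\le\tfrac\rho4\big(w(\underline s)^{-2}-w(s_0)^{-2}\big).$$

Lemma 1b) gives $\operatorname{dg}(p/w(\underline s)^2)\preceq G$, and (12) follows. ∎

*Proof of Lemma 6.* Let $w$ be as in Theorem 3 and put $\Delta'=E(v)-E(w)$. Set $\theta=1/(2C_\Lambda)$ and $\rho=\eta^4$, where $\eta$ is a sufficiently small rational constant depending only on $\Lambda$. The letter $C$ denotes constants depending only on $\theta$. Let $b'$ be a sufficiently large polynomial in $L$ and $b$.

*Step 1: locating the pinned voltage.*

For each bus $m$, let $s_{\min}$ be the least $s\ge0$ at which the pinned network is solvable. It is the minimum of $u_m$ over the convex set

$$\{u:\ 0\le u_m\le2M,\ \ u_n>0\text{ and }F_n(u)\le0\text{ for }n\ne m\}.$$

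This set contains a ball of moderate radius. Indeed, add to $v^{\rm hv}$ the vector $h$ with $h_m=1/2$ and $(Gh)_n=0$ for $n\ne m$. Irreducibility makes all entries of $h$ positive and moderate, so every constraint gains a moderate slack.

The ellipsoid method therefore finds a rational $\underline s\in[s_{\min},s_{\min}+2^{-b'}]$. Take the discs of Lemma 5 centered at

$$s_0=\underline s+2^{-b'}(1+\rho/100)^j,\qquad j=0,1,\dots$$

Polynomially many of them suffice for their central tenths to cover $[\underline s+2^{-b'},2M]$. List the chart $s\mapsto w(s)$ on each disc, with $u_m=s$. Also list the constant chart $v^{\rm hv}$.

Suppose $\|w-v\|_\infty\le2^{-b-1}$. If no bus is pinned, the constant chart suffices. Otherwise take $s=\max(v_m,\underline s+2^{-b'})$. By monotonicity and Lemma 1c), $w(s)$ is within $2^{-b-1}$ of $w$, and we are done.

From now on suppose $\|w-v\|_\infty>2^{-b-1}$. Then $v$ is critical for the network of Theorem 3, whose margin $\Delta'$ is moderate by (5). By (6), the least eigenvalue of its Hessian at $w$ is moderate. If a bus is pinned, the inverse function theorem shows that the network stays solvable when $v_m$ is lowered by some moderate amount. That amount does not depend on $b'$. For large $b'$, therefore, $v_m$ lies in the central tenth of one of the discs.

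*Step 2: a rational reference point.*

All vectors now refer to the unpinned buses. Let $\bar w$ approximate $w(s_0)$ to polynomially many bits. Put

$$\bar H=\operatorname{dg}(\bar w)G\operatorname{dg}(\bar w)-\operatorname{dg}(p),\qquad \gamma=\bar w/w(s),\qquad \|\cdot\|=\|\cdot\|_{\bar H}.$$

If no bus is pinned, read $w(s)\equiv v^{\rm hv}$ and ignore $s$. Applying (12) at $s=v_m$ shows that $H(s_0)$ has a moderate least eigenvalue. So $\bar H$ is Stieltjes, and throughout the disc

$$|\gamma-1|\le\rho,\qquad \operatorname{dg}(p|\gamma^2-1|)\preceq\rho\bar H. \tag{17}$$

Let $x^\star=(w-v)/\bar w$. At $s=v_m$ we have $\gamma x^\star=1-v/w$. Also, $\|\gamma h\|_H^2$ lies between $(1-\rho)\|h\|^2$ and $(1+\rho)\|h\|^2$, where $H$ is the matrix in (4) at $w$. Thus (5), (6), and (10) give

$$\|h\|_\infty\le\frac{\|h\|}{\sqrt{\Delta'}},\qquad \sum_np_n|h_n|^3\le\frac{\|h\|^3}{\sqrt{\Delta'}}, \tag{18}$$

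$$\|x^\star\|^2\le7\Delta',\qquad \sum_np_n(x_n^\star)^3\le7\Delta',\qquad 0\le x^\star\le1-\theta.$$

Apply Lemma 4 to $\bar H$ and $x^\star$. Let $\mathcal S$ be the $\bar H$-orthogonal complement of the common kernel of the chosen sensors, and let $\Pi$ be the orthogonal projection onto $\mathcal S$. The number of sensors is at most a constant $r=r(\Lambda)$.

*Step 3: eliminating the other directions.*

Substitute $u=w(s)-\bar wx$. The PF equations at the unpinned buses become

$$\bar Hx=g(s,x):=p\big[(\gamma^2-1)x+\gamma\psi'(\gamma x)\big].$$

Consider complex $x$ with $\|x-x^\star\|\le3\eta\sqrt{\Delta'}$. By (18), $\|x-x^\star\|_\infty\le3\eta$, so $|1-\gamma x|\ge\theta/2$. Hence $|\gamma\psi'(\gamma x)|\le C|x|^2$ and $|\gamma^2\psi''(\gamma x)|\le C|x|$.

Let $h\perp\mathcal S$ with $\|h\|=1$. By (11), (18), and Hölder's inequality,

$$\sum_np_n|x_n||h_n|^2\le\rho+3\eta.$$

Using $|x|^2\le2(x^\star)^2+2|x-x^\star|^2$ in the same way,

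$$\sum_np_n|x_n|^2|h_n|\le2\sqrt{7\Delta'\rho}+18\eta^2\sqrt{\Delta'}.$$

Define $Y(s,x)=(I-\Pi)\bar H^{-1}g(s,x)$. The last two bounds and (17) show that

$$\|Y(s,x)\|\le C\eta^2\sqrt{\Delta'},\qquad \big\|\partial_xY|_{\mathcal S^\perp}\big\|\le C\eta. \tag{19}$$

Choose $\eta$ with $C\eta\le1/2$. Since $(I-\Pi)x^\star=Y(v_m,x^\star)$, this vector has norm at most $\frac12\eta\sqrt{\Delta'}$.

Now let $\xi$ lie in the complexification of $\mathcal S$, with $\|\xi-\Pi x^\star\|\le\eta\sqrt{\Delta'}$. Consider the ball $\|y\|\le\eta\sqrt{\Delta'}$ in $\mathcal S^\perp$. By (19), the map $y\mapsto Y(s,\xi+y)$ sends it into the ball of half the radius and contracts by $1/2$. Its fixed point $y(s,\xi)$ is holomorphic. It is computable in polynomial time by iteration from zero with rounding, using Lemma 1d) for $w(s)$.

The resulting map

$$u(s,\xi)=w(s)-\bar w\,\big(\xi+y(s,\xi)\big) \tag{20}$$

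satisfies $\operatorname{Re}u\ge\theta\bar w/2$ and $|u|\le3\bar w$. By uniqueness of the fixed point, $u(v_m,\Pi x^\star)=v$.

*Step 4: enumeration.*

Enumerate the pinned bus (or none), the disc, and all sets of at most $r$ sensors for $\bar H$. Skip any case where $\bar H$ is not positive definite. The matrix is rational of polynomial length, so Lemma 4 allows only polynomially many scales, and each $\mathcal S$ and $\Pi$ is computed exactly.

Also enumerate the moderate powers of two $R$. One of them satisfies $R\le\eta\sqrt{\Delta'}<2R$. Take a rational orthogonal basis $\{f_i\}$ of $\mathcal S$ with lengths in $(R/(4r),R/(2r)]$. Enumerate all $\xi_0\in\sum_i\frac1{10}\mathbb Zf_i$ with $\|\xi_0\|\le8R/\eta$. Their number is bounded in terms of $\Lambda$.

For each choice, list the program for (20) with $\xi=\xi_0+\sum_iz_if_i$ and $|z_i|<1$, with the disc for $s$ rescaled to unit radius and $u_m=s$. For the correct choices this is a chart of dimension at most $r+1$ whose core contains $v$. ∎

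*Proof of Theorem 1.* By Lemma 2, the margin is the least of the margins of the irreducible blocks of $G$. We may therefore treat each block separately and keep the others at their high-voltage solutions. Write $\ell=L+\log(1/\epsilon)$.

Let $\mu$ be the least eigenvalue of $H$. By Lemma 1d), we can certify either $\mu\le\epsilon/N$ or $\mu\ge\epsilon/(2N)$. In the first case (6) gives $\Delta\le N\mu/2\le\epsilon/2$, and we return an approximation of $v^{\rm hv}$.

In the second case a critical solution $v$ exists. By (5), its vector $x$ satisfies $\mu\le M^2\|p\|_\infty\|x\|_\infty$. Hence $\|v-v^{\rm hv}\|_2\ge5\tau$ for a computable $\tau=2^{-\operatorname{poly}(\ell)}$.

*Acceptance test.* A rational $u>0$ is accepted if it is certified to satisfy

$$\|F(u)\|_2\le\zeta,\qquad \|u-v^{\rm hv}\|_2\ge\tau. \tag{21}$$

We show that for a suitable $\zeta=2^{-\operatorname{poly}(\ell)}\le\epsilon$, this implies $E(u)\ge E^\star-\epsilon$.

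By Lemma 1c), $u'=\min(u,v^{\rm hv})$ is within $M\sqrt\zeta$ of $u$. So $\|F(u')\|_\infty\le\zeta':=2^{\operatorname{poly}(L)}\sqrt\zeta$. Put $a=v^{\rm hv}-u'\ge0$. For small $\zeta$, the ray $v^{\rm hv}-ta$ reaches the boundary at some $t_1\le2NM/\tau$.

Along the ray each $F_n$ is convex and vanishes at $t=0$. Thus $F_n\le\zeta'$ for $t\le1$, and $F_n\ge-t\zeta'$ for $t\ge1$. Since $dE/dt=-a^\top F$, we obtain

$$E^\star\le E(u')+\zeta't_1^2\|a\|_1.$$

The right side is at most $E(u)+\epsilon$ once $\zeta$ is small enough.

*Search.* Choose $b=\operatorname{poly}(\ell)$ so that all points within $2^{-b}$ of $v$ have residual at most $\zeta/4$, distance at least $4\tau$ from $v^{\rm hv}$, and energy at most $E^\star+\epsilon/4$. Apply Lemma 6.

On a chart, the functions

$$E(u),\qquad \sum_nF_n(u)^2,\qquad \sum_n(u_n-v_n^{\rm hv})^2$$

are holomorphic and bounded by $2^{\operatorname{poly}(\ell)}$. Interpolate them on an equispaced tensor grid in $[-\frac1{10},\frac1{10}]^d$. By Hermite's contour formula, the error decays geometrically in the degree. Since $d$ is bounded, rational polynomials with any prescribed error $2^{-\operatorname{poly}(\ell)}$ are obtained in polynomial time.

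For fixed $d$, solvability of a system of rational polynomial inequalities in $d$ real variables is decidable in time polynomial in their number, degree, and bit length [20]. Using the interpolants, impose residual at most $\zeta/2$ and distance at least $3\tau$. Bisect first on the energy level and then on the coordinates. On the chart promised by Lemma 6, this yields a point that passes (21) and has energy at most $E^\star+\epsilon/2$.

Run this procedure on every listed program, stopping any run that exceeds the time bound valid for that chart. Return the accepted point of least energy, comparing energies to accuracy $\epsilon/8$. Its residual is at most $\epsilon$, and its energy is within $\epsilon$ of $E^\star$. ∎
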